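# ESSENTIAL SOLUTIONS OF VECTOR OPTIMIZATION PROBLEMS UNDER PERTURBATIONS OF AN OPEN CONSTRAINT MAPPING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fan, Cheng and Wang proved, under compactness and uniqueness assumptions, that a solution of a vector optimization problem with constraint $g(x)\in K$ survives small changes of the objective and of $K$ if $g$ is continuous and open. We ask whether, under the same assumptions, it also survives uniformly small continuous changes of $g$, where $g$ maps an open subset of $R^n$ into $R^k$. For semialgebraic $g$, this is always so exactly when $k=1$ or $n=k$. If $g$ is also metrically regular, the range becomes $k\le2$ or $n=k$. If, in addition, the perturbed mappings must be open, it becomes $k\le2$ or $n\le k+1$. For $k=2$, metric regularity suffices without semialgebraicity, and it yields a linear error bound for the perturbed constraints when $g$ is Lipschitz. All counterexamples are explicit.

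**Key words:** *essential solution, vector optimization, open mapping, metric regularity, stable value*

**Mathematics Subject Classification:** *90C31, 90C29, 49J53, 14P10*

---

## 1 Introduction

A solution of an optimization problem is essential if every problem with nearby data has a solution near it. Which solutions are essential depends on which data may change.

The notion goes back to the work of Fort [8] on fixed points, and it was carried over to vector optimization in [16, 17]. Fan, Cheng and Wang [7] considered the minimization of $f(x,\lambda)$ subject to $g(x)\in K$, where both $\lambda$ and the closed set $K$ are perturbed. Their only constraint qualification is that $g$ be continuous and open, and $g$ is held fixed. In practice $g$ is also replaced by approximations, for instance by smoothing. It is therefore natural to ask whether openness protects a solution against changes of $g$ itself.

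Two bodies of work bear on this question. The first concerns metric regularity, that is, openness at a linear rate. By the Lyusternik–Graves theorem it survives perturbations with a small Lipschitz constant [6], but a uniformly small perturbation need not be of this kind. For semialgebraic mappings, openness gives regularity at a Hölder rate [13].

The second concerns stable values [11], that is, solutions of equations which survive continuous perturbations; see [5, 9] for recent results. A surjective continuous derivative gives stability by Brouwer's theorem. For $n=k$, open polynomial mappings were characterized in [10], and stability follows from the degree theory of discrete open mappings [4, 15]. Mappings of the plane to itself which are open at a linear or uniform rate were analyzed in [1, 12]. On the negative side, Saeki's theorem [14] gives null-homotopic open mappings $S^3\to S^2$, and the cone over such a mapping has a removable zero. So openness cannot always suffice. To our knowledge, it has not been determined when openness or metric regularity does suffice.

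In this paper we settle this for semialgebraic mappings $g$ from an open subset of $R^n$ into $R^k$. Under the assumptions of [7], solutions always survive exactly in the following dimensions (Theorem 3.11).

| $g$ is | continuous perturbations | continuous open perturbations |
|---|---|---|
| open | $k=1$ or $n=k$ | $k=1$ or $n=k$ |
| open and metrically regular | $k\le2$ or $n=k$ | $k\le2$ or $n\le k+1$ |

Two positive results go beyond the table. A continuous metrically regular mapping into the plane is stable, whatever the number of variables (Theorem 3.5). A continuous semialgebraic metrically regular mapping is stable wherever its fiber has dimension $n-k$ (Theorem 3.7). Section 2 contains the definitions, Section 3 the results and counterexamples, and Section 4 two applications.

## 2 Preliminaries

Let $X$ be an open subset of $R^n$, $(\Lambda,d_\Lambda)$ a metric space, and $Z$ a Banach space ordered by a closed convex pointed cone $C$ with nonempty interior. We write $z\preceq_Cz'$ for $z'-z\in C$. The Euclidean norm is $|\cdot|$, and $B(x,r)$ is the open ball. Let $h$ be the Hausdorff distance between nonempty closed subsets of $R^k$. For such a set $K$, consider

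$$(VP)\qquad \min_{\preceq_C} f(x,\lambda)\qquad s.t.\quad g(x)\in K,$$

where $f:X\times\Lambda\to Z$ and $g:X\to R^k$. A feasible point $\bar x$ is a solution if every feasible $x$ with $f(x,\lambda)\preceq_Cf(\bar x,\lambda)$ has the same value as $\bar x$. The solution set is $S(\lambda,K,g)$.

For $\bar x\in S(\lambda,K,g)$ we use the assumptions of [7, Theorem 3.4].

- **(H1)** $g$ is continuous and open.
- **(H2)** $f$ is continuous.
- **(H3)** $\bar x$ is the only feasible point with value $f(\bar x,\lambda)$. Moreover, there are $\alpha>0$ and a compact set $D\subset X$ such that
$$\{z\in X: g(z)\in K',\ f(z,\lambda')\preceq_Cf(x,\lambda')\}\subset D$$
whenever $d_\Lambda(\lambda',\lambda)$, $h(K',K)$ and $|x-\bar x|$ are less than $\alpha$.

Let $\mathcal C$ be the set of continuous mappings $X\to R^k$, and let $\mathcal O$ be the set of open mappings in $\mathcal C$. Put $\|g'-g\|=\sup_X|g'-g|$. Below, $\mathcal G$ stands for $\mathcal C$ or $\mathcal O$.

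**Definition 2.1.** A solution $\bar x$ is *$\mathcal G$-essential* if for every $r>0$ there is $\delta>0$ such that $S(\lambda',K',g')$ meets $B(\bar x,r)$ whenever $g'\in\mathcal G$ and $d_\Lambda(\lambda',\lambda)$, $h(K',K)$, $\|g'-g\|$ are less than $\delta$.

**Definition 2.2.** The mapping $g$ is *$\mathcal G$-stable at $\bar x$* if for every $r>0$ there is $\delta>0$ such that every $g'\in\mathcal G$ with $\|g'-g\|<\delta$ takes the value $g(\bar x)$ in $B(\bar x,r)$.

**Definition 2.3.** The mapping $g$ is *metrically regular at $\bar x$* with constant $\kappa$ if there is $\sigma>0$ with the following property. For all $x\in B(\bar x,\sigma)$ and $y\in B(g(\bar x),\sigma)$ there is $x'\in X$ such that

$$g(x')=y,\qquad |x'-x|\le\kappa|y-g(x)|.\tag{2.1}$$

**Remark 2.4.** 1) Allowing only $g'=g$ in Definition 2.1 gives the essential solutions of [7]. By [7, Theorem 3.4], (H1)–(H3) make $\bar x$ essential in that sense.

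2) A $\mathcal C$-essential solution is $\mathcal O$-essential, and a $\mathcal C$-stable mapping is $\mathcal O$-stable.

3) If a restriction of $g$ is $\mathcal C$-stable at $\bar x$, then so is $g$. Also, $g$ is $\mathcal C$-stable at $\bar x$ if it is $\mathcal C$-stable at points of the fiber $g^{-1}(g(\bar x))$ arbitrarily near $\bar x$.

We use the following published facts.

**(F1)** A continuous open mapping from an open subset of $R^k$ into $R^k$ with discrete fibers has nonzero local degree at every point [4, 15].

**(F2)** Semialgebraic sets have the following properties [2, Chapters 2 and 9].

- The curve selection lemma holds, and $\dim(\overline A\setminus A)<\dim A$ for $A\ne\emptyset$.
- For a semialgebraic mapping, the values whose fibers have dimension $d$ form a semialgebraic set $E$. If $E\neq\emptyset$ and $d\ge0$, its preimage has dimension $\dim E+d$.
- A semialgebraic set has a finite stratification into smooth semialgebraic manifolds, compatible with a given semialgebraic subset, which satisfies Whitney's condition (a). That is, if points of one stratum converge to a point $p$ and their tangent spaces converge, then the limit contains the tangent space of the stratum through $p$.

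The next example shows that an essential solution need not be $\mathcal C$-essential, even for smooth data with $n=k$.

**Example 2.5.** Identify $R^2$ with $\mathbb C$. On $X=B(0,2)$ define the $C^\infty$ mapping

$$g(a,s)=\exp\frac{-1+ia}{s^2}\quad(s\ne0),\qquad g(a,0)=0.$$

It is a local diffeomorphism where $s\ne0$. The image of $(a-\epsilon,a+\epsilon)\times\{s\}$ is the whole circle of radius $e^{-1/s^2}$ once $0<s^2<\epsilon/\pi$. Hence $g$ is open. The origin is an essential solution of the problem of minimizing $|x|$ subject to $g(x)=0$. However, the mappings $\exp\big((-1+ia)/(s^2+t)\big)$ have no zeros for $t>0$, and they converge uniformly to $g$ as $t\downarrow0$.

## 3 Main Results

We first reduce the question to a property of $g$. Part 1) of the next theorem adapts the argument of [7, Theorem 3.4].

**Theorem 3.1.** *Let $g$ be continuous and open, and let $\bar x\in X$.*

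*1) If $g$ is $\mathcal G$-stable at $\bar x$, and $\bar x$ is a solution satisfying (H2) and (H3), then $\bar x$ is $\mathcal G$-essential.*

*2) If $g$ is not $\mathcal G$-stable at $\bar x$, then there are $f$ and $K$ for which $\bar x$ is the unique solution and satisfies (H2) and (H3), but is not $\mathcal G$-essential.*

*Proof.* 1) Let $(\lambda_j,K_j,g_j)\to(\lambda,K,g)$ with $g_j\in\mathcal G$. It suffices to find solutions of these problems, for large $j$, which converge to $\bar x$.

Choose $y_j\in K_j$ with $y_j\to g(\bar x)$. The mappings $g_j-y_j+g(\bar x)$ belong to $\mathcal G$ and converge uniformly to $g$. By stability there are points $x_j\to\bar x$ with $g_j(x_j)=y_j$ for large $j$. Put

$$L_j=\{z\in X:g_j(z)\in K_j,\ f(z,\lambda_j)\preceq_Cf(x_j,\lambda_j)\}.$$

If $z\in L_j$, then $g(z)$ belongs to the closed $\|g_j-g\|$-neighborhood of $K_j$. These neighborhoods converge to $K$, so (H3) gives $L_j\subset D$ for large $j$. Thus $L_j$ is nonempty and compact. By compactness and Zorn's lemma it contains a point $x_j'$ with a minimal value of $f(\cdot,\lambda_j)$. Every feasible point dominating $x_j'$ lies in $L_j$, so $x_j'\in S(\lambda_j,K_j,g_j)$.

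Any cluster point $x'\in D$ of $(x_j')$ satisfies $g(x')\in K$ and $f(x',\lambda)\preceq_Cf(\bar x,\lambda)$. Since $\bar x$ is a solution, (H3) gives $x'=\bar x$. Hence $x_j'\to\bar x$.

2) Take $c_0\in\operatorname{int}C$, $f(x,\lambda)=|x-\bar x|c_0$ and $K=\{g(\bar x)\}$. Then (H3) holds with $D$ a small closed ball about $\bar x$. There are mappings $g'\in\mathcal G$ arbitrarily near $g$ whose feasible sets miss a fixed ball about $\bar x$, so $\bar x$ is not $\mathcal G$-essential. □

The following two lemmas collect the cases which follow from known tools.

**Lemma 3.2.** *Every fiber of a continuous open semialgebraic mapping $g:X\to R^k$ has dimension at most $n-k$.*

*Proof.* Let $E$ be the set of values whose fibers have larger dimension. By (F2), $E$ is semialgebraic and $\dim E<k$. Suppose that $y\in E$. Curve selection gives a semialgebraic curve $\Gamma\subset R^k\setminus E$ with $y\in\overline\Gamma$. The set $A=g^{-1}(\Gamma)$ has dimension at most $n-k+1$. By openness, $g^{-1}(y)\subset\overline A\setminus A$. Hence $\dim g^{-1}(y)\le n-k$, a contradiction. □

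**Lemma 3.3.** *Let $g$ be continuous and open. If $k=1$, or if $n=k$ and $g$ is semialgebraic, then $g$ is $\mathcal C$-stable at every point.*

*Proof.* If $k=1$, every ball about $\bar x$ contains points $x_\pm$ with $g(x_-)<g(\bar x)<g(x_+)$. The inequalities $g'(x_-)<g(\bar x)<g'(x_+)$ hold for $g'$ near $g$, and the intermediate value theorem applies. If $n=k$, the fibers are finite by Lemma 3.2. The assertion then follows from (F1) and the homotopy invariance of the degree. □

In the first case not covered by Lemma 3.3, stability fails even along a polynomial family of open mappings.

**Example 3.4.** For $t\ge0$ define the quartic mapping $g_t:R^3\to\mathbb C$ by

$$g_t(x,y,\tau)=(y+i\phi_t)^2,\qquad \phi_t=x^2+\tau y+t(1-\tau^2).$$

We claim that every $g_t$ is open. Fix $p=(x_0,y_0,\tau_0)$, and suppose first that $(t,x_0,y_0)\neq(0,0,0)$. Then $\phi_t(\cdot,y_0,\cdot)$ has no local extremum at $(x_0,\tau_0)$. Indeed:

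- if $t>0$, it is strictly convex in $x$ and strictly concave in $\tau$;
- if $t=0$, its gradient $(2x_0,y_0)$ is nonzero.

So there are two points arbitrarily near $(x_0,\tau_0)$ at which this function is respectively larger and smaller than $\phi_t(p)$. These inequalities persist for $y$ near $y_0$. By the intermediate value theorem, $y+i\phi_t$ maps each neighborhood of $p$ onto a neighborhood of its value at $p$. The same holds for $g_t$, since squaring is open.

Now let $t=x_0=y_0=0$, and keep $\tau=\tau_0$. The image of a neighborhood of $p$ under $y+i\phi_0$ contains the intersection of a disc about $0$ with the closed half-plane $\operatorname{Im}w\ge\tau_0\operatorname{Re}w$. Squaring maps this half-disc onto a full disc. This proves the claim.

We have $g_0(0)=0$. For $t>0$, the zeros of $g_t$ are given by $y=0$ and $x^2=t(\tau^2-1)$, so they satisfy $|\tau|\ge1$. On $X=B(0,2)$, $g_t$ converges to $g_0$ with all derivatives. Hence $g_0$ is not $\mathcal O$-stable at $0$.

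Next we show that a linear rate of openness excludes this behavior for all continuous mappings into the plane. Lifting of paths is used in the same way in [1, 12]. Here we combine it with a packing argument to obtain a closed path.

**Theorem 3.5.** *Let $g:X\to R^2$ be continuous, and metrically regular at $\bar x$ with constant $\kappa$. Then $g$ is $\mathcal C$-stable at $\bar x$.*

*Suppose also that $g$ is $L$-Lipschitz near $\bar x$, and put $N=\lceil(1+32\kappa L)^n\rceil$. Then*

$$d\big(\bar x,(g')^{-1}(y)\big)\le8\kappa N\big(\|g'-g\|+|y-g(\bar x)|\big)\tag{3.1}$$

*for all $g'\in\mathcal C$ and $y\in R^2$ for which the right-hand side is sufficiently small.*

*Proof.* Identify $R^2$ with $\mathbb C$, and assume that $g(\bar x)=0$. Let $\sigma$ be as in Definition 2.3, with $B(\bar x,\sigma)\subset X$. Fix $r>0$ with $r<\sigma$ and $8\kappa r<\sigma$, and let $Q$ be the closed ball of radius $8\kappa r$ about $\bar x$.

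We first lift paths. Let $\gamma:[0,\ell]\to\{|y|\le r\}$ be $1$-Lipschitz, and suppose that $g(x)=\gamma(0)$ and $|x-\bar x|+\kappa\ell\le8\kappa r$. Divide $[0,\ell]$ into $j$ equal parts. Starting from $x$, apply (2.1) successively to the values of $\gamma$ at the division points, and join the resulting points by segments. This gives $\kappa$-Lipschitz paths in $Q$. A subsequence converges uniformly as $j\to\infty$. Its limit $\tilde\gamma$ is $\kappa$-Lipschitz, starts at $x$, and satisfies $g\circ\tilde\gamma=\gamma$.

Choose $\eta>0$ such that $|g(x)-g(x')|\le r/2$ whenever $x,x'\in Q$ and $|x-x'|\le\eta$. Put

$$N=\lceil(1+16\kappa r/\eta)^n\rceil\ge2,\qquad \rho=r/N.$$

Starting from $\bar x$, lift the path which follows the segment $[0,\rho]$ and then runs $N$ times around the circle $|y|=\rho$. Let $a_j$, $0\le j\le N$, be the point reached after $j$ turns. From each $a_j$, lift the segment $[\rho,r]$, and call the endpoint $b_j$. All these lifts exist in $Q$, because

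$$\rho+2\pi N\rho+(r-\rho)<8r.$$

By comparison of volumes, $Q$ contains at most $(1+16\kappa r/\eta)^n$ points whose mutual distances exceed $\eta$. Hence $|b_i-b_j|\le\eta$ for some $i<j$.

Let $\Gamma$ be the closed path which follows the lifts from $b_i$ to $a_i$, from $a_i$ to $a_j$ and from $a_j$ to $b_j$, and then returns to $b_i$ along a segment. On this last segment, $|g-r|\le r/2$. Therefore $|g|\ge\rho$ on $\Gamma$, and $g\circ\Gamma$ has winding number $j-i\neq0$ about $0$.

If $g'\in\mathcal C$ and $\|g'-g\|<\rho$, then $g'\circ\Gamma$ has the same winding number. Since $\Gamma$ is contractible in $Q$, the mapping $g'$ has a zero in $Q$. As $r$ is arbitrarily small, $g$ is $\mathcal C$-stable at $\bar x$.

In the Lipschitz case we may take $\eta=r/(2L)$ for small $r$, so that $N$ has the stated value. Apply the result to $g'-y$, and let $r$ decrease to $N(\|g'-g\|+|y|)$. This gives (3.1). □

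The following example shows that Theorem 3.5 fails for three constraints.

**Example 3.6.** For $\zeta=(z,w)\in\mathbb C^2$, let

$$H(\zeta)=|\zeta|^{-1}\big(2z\bar w,\ |z|^2-|w|^2\big)\in R^3,\qquad H(0)=0,$$

be the cone over the Hopf map. It is Lipschitz and onto, with $|H(\zeta)|=|\zeta|$ and $H(e^{i\alpha}\zeta)=H(\zeta)$. For nonzero $\zeta,\zeta'$, put $c=|\langle\zeta,\zeta'\rangle|/(|\zeta||\zeta'|)$, using the Hermitian product. Direct computation gives

$$|H(\zeta)-H(\zeta')|^2=|\zeta|^2+|\zeta'|^2-2|\zeta||\zeta'|(2c^2-1),$$

$$\min_\alpha|\zeta-e^{i\alpha}\zeta'|^2=|\zeta|^2+|\zeta'|^2-2|\zeta||\zeta'|c.$$

Since $2c^2-1\le c$, the mapping $H$ satisfies (2.1) globally with $\kappa=1$.

For $x=(z,u,v)\in\mathbb C\times R\times R=R^4$, define

$$\iota(x)=\big(z,\ |u|-|v|-|z|+iv\big),\qquad g=H\circ\iota.$$

Then $g:R^4\to R^3$ is Lipschitz and semialgebraic, and $g(0)=0$. We claim that $g$ satisfies (2.1) globally with $\kappa=7$. In particular, $g$ is open.

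The function $\phi(z,w)=\operatorname{Re}w+|\operatorname{Im}w|+|z|$ is $\sqrt3$-Lipschitz, and $\phi(\iota(x))=|u|$. Given $x$ and $y$, put $\zeta=\iota(x)$ and $\delta=|y-g(x)|$. Choose $\zeta'=(z',w')$ with $H(\zeta')=y$ and $|\zeta'-\zeta|\le\delta$. Then $\phi(\zeta')\ge-\sqrt3\,\delta$.

If $\phi(\zeta')\ge0$, put $\zeta''=\zeta'$. Otherwise $|z'|<|w'|$ and $w'=-|w'|e^{\pm i\beta}$ with $0\le\beta<\pi/4$, and

$$\phi(\zeta')=|w'|(\sin\beta-\cos\beta)+|z'|.$$

As a function of $\beta\in[0,\pi/4]$, this expression has derivative at least $|w'|$ and is nonnegative at $\pi/4$. So there is $\zeta''=e^{i\alpha}\zeta'$ with $\phi(\zeta'')=0$ and $|\alpha|\le\sqrt3\,\delta/|w'|$. Since $|\zeta'|\le\sqrt2|w'|$, we have $|\zeta''-\zeta'|\le\sqrt6\,\delta$.

In both cases, $\zeta''=(z'',w'')$ satisfies

$$H(\zeta'')=y,\qquad\phi(\zeta'')\ge0,\qquad|\zeta''-\zeta|\le(1+\sqrt6)\delta.$$

Put $x''=(z'',\pm\phi(\zeta''),\operatorname{Im}w'')$, with the sign of $u$ (either sign if $u=0$). Then $\iota(x'')=\zeta''$ and $|x''-x|\le2|\zeta''-\zeta|\le7\delta$. This proves the claim.

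Now replace $|u|$ by $\sqrt{u^2+t^2}$ in the definition of $\iota$. The resulting mappings $g_t$ converge uniformly to $g$ as $t\downarrow0$. A zero of $g_t$ would satisfy $z=0$, $v=0$ and $\sqrt{u^2+t^2}=0$, which is impossible for $t>0$. Hence $g$ is not $\mathcal C$-stable at $0$.

In Example 3.6 the fiber $g^{-1}(0)=\{0\}$ has dimension less than $n-k$. For semialgebraic metrically regular mappings, instability can occur only at such points. The use of Whitney's condition to control normal vectors follows an idea of [3].

**Theorem 3.7.** *Let $g:X\to R^k$ be continuous, semialgebraic, and metrically regular at $\bar x$. If the fiber $g^{-1}(g(\bar x))$ has local dimension $n-k$ at $\bar x$, then $g$ is $\mathcal C$-stable at $\bar x$.*

*Proof.* Assume that $g(\bar x)=0$, and put $d=n-k$. We may shrink $X$ so that $g$ is open. If $d=0$, Lemma 3.3 applies. Let $d\ge1$. By Remark 2.4, it suffices to find zeros of $g$, arbitrarily near $\bar x$, at which $g$ is $\mathcal C$-stable.

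Arbitrarily near $\bar x$ there are open sets in which $g^{-1}(0)$ is the graph of a smooth semialgebraic mapping of $d$ of the coordinates. Subtracting this mapping from the other coordinates, we may assume that $x=(\xi,\tau)\in R^k\times R^d$ and that the fiber is $\{\xi=0\}$. The change of coordinates preserves semialgebraicity and, locally, metric regularity with some constant $\kappa$.

Stratify the graph of $g$ as in (F2), compatibly with $g^{-1}(0)\times\{0\}$. Choose $x_0=(0,\tau_0)$ such that $(x_0,0)$ lies in a $d$-dimensional stratum. The tangent space of this stratum is $\{0\}\times R^d\times\{0\}$.

Put $\epsilon=\min\{1/4,1/(5\kappa)\}$. By condition (a), $x_0$ has a neighborhood $W$ with the following property. If $x\in W$ and $(a,b,\nu)\in R^k\times R^d\times R^k$ is orthogonal at $(x,g(x))$ to the stratum through that point, then

$$|b|\le\epsilon|(a,b,\nu)|.\tag{3.2}$$

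We claim that $g(\cdot,\tau_0)$ is open near $0$. Let

$$Q=\{|\xi-\xi_1|\le r,\ |\tau-\tau_0|\le r\}\subset W,\qquad|y-g(\xi_1,\tau_0)|<\epsilon r.$$

For $M>\epsilon/r$, let $x=(\xi,\tau)$ minimize

$$\Psi(\xi,\tau)=|g(\xi,\tau)-y|+\frac\epsilon r|\xi-\xi_1|^2+M|\tau-\tau_0|^2$$

on $Q$. Since $\Psi(x)<\epsilon r$, the point $x$ is interior to $Q$.

Suppose that $g(x)\ne y$. Near $x$, the function $\Psi$ is the restriction to the graph of a smooth function whose gradient at $(x,g(x))$ is

$$(a,b,\nu)=\Big(\frac{2\epsilon}r(\xi-\xi_1),\ 2M(\tau-\tau_0),\ \frac{g(x)-y}{|g(x)-y|}\Big).$$

By minimality, this vector is orthogonal to the stratum. Since $|a|\le2\epsilon$ and $|\nu|=1$, inequality (3.2) gives $|b|\le2\epsilon$. For small $s>0$, metric regularity provides $x'$ with $g(x')=g(x)-s\nu$ and $|x'-x|\le\kappa s$. Then

$$\Psi(x')-\Psi(x)\le-s+4\epsilon\kappa s+O(s^2)<0,$$

a contradiction. Hence $g(x)=y$.

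Letting $M\to\infty$ along a suitable sequence, we obtain $\xi$ with $|\xi-\xi_1|\le r$ and $g(\xi,\tau_0)=y$. This proves the claim. By Lemma 3.3, $g(\cdot,\tau_0)$ is $\mathcal C$-stable at $0$. Therefore $g$ is $\mathcal C$-stable at $x_0$. □

**Remark 3.8.** In Example 3.4, the fiber $g_0^{-1}(0)$ is the $\tau$-axis, which has dimension $n-k$. Thus openness cannot replace metric regularity in Theorem 3.7.

**Corollary 3.9.** *Let $n=k+1$, and let $g$ be continuous, semialgebraic, and metrically regular at $\bar x$. Then $g$ is $\mathcal O$-stable at $\bar x$.*

*Proof.* Assume that $g(\bar x)=0$. By Lemma 3.2, applied near $\bar x$, the fiber has local dimension $1$ or $0$. In the first case Theorem 3.7 applies.

In the second case $\bar x$ is an isolated zero. For small $r$, the number $m=\min_{|x-\bar x|=r}|g(x)|$ is positive. Let $g'\in\mathcal O$ with $\|g'-g\|<m/2$. Then $|g'|$ attains its minimum over the closed ball at an interior point. Since $g'$ is open, this minimum is $0$. □

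The next example shows that Corollary 3.9 fails for $n=k+2$.

**Example 3.10.** With the notation of Example 3.6, define $G_t:R^5\to R^3$ by

$$G_t(z,u,v,\tau)=H\big(z,\ |u|-|v|-|z|+t(1+\tau)+iv\big).$$

The mapping $G_0=g(z,u,v)$ is metrically regular. For $t>0$, the inner mapping takes a prescribed value $(z',w')$ at the point

$$\Big(z',\ u,\ \operatorname{Im}w',\ \frac{\phi(z',w')-|u|}{t}-1\Big).$$

This point depends on $(z',w')$ in a Lipschitz way, and it equals $(z,u,v,\tau)$ when $(z',w')$ is the value at $(z,u,v,\tau)$. So the inner mapping is metrically regular, and hence so is $G_t$. In particular, $G_t$ is open.

For $t>0$, the zeros of $G_t$ satisfy $|u|=-t(1+\tau)$, so $\tau\le-1$. On $X=B(0,2)$, $G_t$ converges uniformly to $G_0$. Thus $G_0$ is not $\mathcal O$-stable at $0$.

We can now give the classification.

**Theorem 3.11.** *Fix $n\ge k\ge1$. Consider all problems (VP) in which $X\subset R^n$ is open and $g:X\to R^k$ is semialgebraic, and all their solutions $\bar x$ satisfying (H1)–(H3).*

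*1) All these solutions are $\mathcal C$-essential if and only if $k=1$ or $n=k$. The same holds with $\mathcal O$ in place of $\mathcal C$.*

*2) All those at which $g$ is metrically regular are $\mathcal C$-essential if and only if $k\le2$ or $n=k$.*

*3) All those at which $g$ is metrically regular are $\mathcal O$-essential if and only if $k\le2$ or $n\le k+1$.*

*In the remaining dimensions, the counterexamples can be taken with $g$ polynomial of degree four in 1), and with $g$ Lipschitz in 2) and 3).*

*Proof.* Sufficiency follows from Theorem 3.1, together with Lemma 3.3, Theorem 3.5 and Corollary 3.9.

For necessity, Examples 3.4, 3.6 and 3.10 give unstable mappings of the required kinds for $(n_0,k_0)=(3,2)$, $(4,3)$ and $(5,3)$, respectively. Each remaining pair $(n,k)$ satisfies $k\ge k_0$ and $n-k\ge n_0-k_0$. Replace the corresponding family $g_t$ by

$$(x,p,q)\mapsto(g_t(x),p),\qquad p\in R^{k-k_0},\quad q\in R^{(n-k)-(n_0-k_0)},$$

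and restrict it to $B(0,2)\subset R^n$. This preserves openness, metric regularity, uniform convergence, and the absence of zeros in $B(0,1)$ for $t>0$. Part 2) of Theorem 3.1 completes the proof. □

**Remark 3.12.** 1) The failures are not merely due to infeasibility. Minimize $|x|$ with $K=\{0\}$ in Examples 3.4 and 3.10. The perturbed problems then have solutions, all at distance $1$ from the origin. In Example 3.6, take $K=\{0\}\cup\{|y|\ge1/2\}$. The perturbed problems again have solutions, and these stay away from the origin.

2) Example 2.5 shows that semialgebraicity cannot be dropped from the first assertion of part 1) when $n=k=2$. It is not needed in parts 2) and 3) when $k\le2$. We do not decide whether it is needed in their other positive cases.

## 4 Applications

We consider two special cases. The first is the scalar problem

$$(P)\qquad\min\varphi(x)\qquad s.t.\quad(g_1(x),g_2(x))\in K.$$

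It covers two nonsmooth equations, and also one complementarity constraint. Denote its optimal value by $v(K,g)$, where $g=(g_1,g_2)$.

**Corollary 4.1.** *Let $\bar x$ solve (P). Suppose that $g$ is continuous, that $\varphi$ and $g$ are Lipschitz near $\bar x$, and that $g$ is metrically regular at $\bar x$. Then there is $c>0$ such that*

$$v(K',g')\le v(K,g)+c\big(\|g'-g\|+h(K',K)\big)$$

*for all continuous $g'$ and nonempty closed $K'$ sufficiently near $g$ and $K$.*

*Proof.* Choose $y\in K'$ with $|y-g(\bar x)|\le h(K',K)$. Apply (3.1) and the Lipschitz property of $\varphi$. □

No bound on the Lipschitz constant of $g'-g$ is required here.

The second case is approximation of the constraint mapping, as in smoothing methods. Let continuous mappings $g_j$ converge uniformly to $g$, and consider

$$(VP_j)\qquad\min_{\preceq_C}f(x,\lambda)\qquad s.t.\quad g_j(x)\in K.$$

The next result follows from Theorems 3.1, 3.5 and 3.7 and Lemma 3.3.

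**Corollary 4.2.** *Let $\bar x$ be a solution of (VP) satisfying (H1)–(H3). Suppose that one of the following conditions holds.*

*(i) $k=1$, or $n=k$ and $g$ is semialgebraic.*

*(ii) $k=2$ and $g$ is metrically regular at $\bar x$.*

*(iii) $g$ is semialgebraic and metrically regular at $\bar x$, and its fiber through $\bar x$ has local dimension $n-k$ there.*

*Then, for large $j$, the problems $(VP_j)$ have solutions which converge to $\bar x$.*

By Example 3.6, for three metrically regular equations in four variables, smoothing a single absolute value can destroy the solution.
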